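# Generalized Degrees of Freedom of the $K$-User Interference Channel with a Network of Out-of-Band Relays

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-user MIMO Gaussian interference channel (IC) is assisted by relays that receive and transmit on bands orthogonal to it. We determine the entire generalized degrees of freedom (GDoF) region, for rational link strength exponents, all cross matrices and almost all direct matrices, under two structural conditions. First, the relay network has at most one directed path between any two vertices. Second, the exponents between the sources and destinations that a band connects are sums of a source term and a destination term. The region is a polytope described by nested subspaces, and it is attained by relays that compute linear functions of aligned signals. If either structural condition is dropped, the class of channels contains every index coding problem.

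For one relay with a separate link to each terminal (IC-OBR Type-I), both conditions hold for all strengths. With single antennas the region is then an explicit linear program.

For one relay with a shared multiple access band and a shared broadcast band (IC-OBR Type-II), we obtain an exact separability criterion for single antennas and equal strengths. Separate coding attains the sum degrees of freedom if and only if the noncommutative rank of a matrix built from the cross gains is twice the fractional matching number of the interference graph.

## I. Introduction

A link that suffers interference on one radio interface can often reach a relay on another. The second interface can carry new data. It can also carry information about the interference on the first, and then one relayed symbol may help several users at once. A designer needs to know which information to send, and whether the two interfaces can be coded separately.

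Sahin, Simeone and Erkip [1] posed these questions for two users and one out-of-band relay (OBR). They called the second interface the OBR channel (OBRC), and the whole system the IC-OBR. They found regimes in which *signal relaying* alone is optimal, and regimes that call for *interference forwarding* [2]. They left open the case of more sources and more relays, where interference alignment enters. That case is the subject of this paper.

Two lines of work are closest. The first concerns out-of-band relaying for two users. Tian and Yener [3] found the symmetric capacity of the symmetric Type-II model to within a constant gap. Zhou and Yu [4] obtained a constant gap for a weak relay that listens in band and broadcasts out of band.

The second concerns interference alignment and parallel channels. Parallel ICs are in general inseparable [5]. The fully connected single-antenna IC has $K/2$ degrees of freedom (DoF) for time-varying gains [6] and for almost all constant gains [7], but fewer for rational gains [8]. Formulas in terms of information dimension are given in [9], [10]; they involve an optimization over input distributions. Unequal link strengths are captured by the GDoF [12], [13].

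Our main result, Proposition 3, gives the GDoF region for any number of users, antennas and relays, under the conditions stated in the abstract. The main obstacle is the converse. A relay may forward any nonlinear function of what it hears, and conditioning on that function makes the inputs dependent. We show that every code determines one random subspace for each band, and that these subspaces are nested along the paths of the network. Nesting is what allows them to be implemented as a linear relaying scheme.

The subspaces come from a Harder–Narasimhan construction [18] applied to conditional entropies. For one fixed observation, the resulting inequalities are of Brascamp–Lieb type [16], [17]; related tools are drawn on in recent work on linear computation [20]. The nesting argument is a form of Topkis's monotonicity theorem [19]. The coding scheme builds on the monomial alphabets of [6], [7], [11], the signal levels of [14], and compute-and-forward [15].

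Section II gives the models. Section III treats general networks. Sections IV and V treat Type-I and Type-II, and Section VI concludes. Proofs are in the Appendix.

*Notation*: $(x)^+=\max\{x,0\}$, and $\lfloor\cdot\rfloor$ acts entrywise.

## II. System Models

### A. The IC and the OBRC

Source $S_i$ has $M_i\ge1$ antennas and an independent uniform message $W_i$ for destination $D_i$, which has $N_i\ge1$ antennas. Put $W=(W_1,\dots,W_K)$. In each of $n$ uses of the IC,
$$Y_j=\sum_{i=1}^K Q^{\alpha_{ji}}H_{ji}X_i+Z_j .$$
Here $Q=\sqrt{\mathrm{SNR}}$, the $\alpha_{ji}\ge0$ are integers, and the $H_{ji}$ are fixed real matrices.

The OBRC is a finite directed acyclic graph. Its vertices are *nodes* (sources, relays and destinations) and *bands*. Each edge leads from a node to a band on which it transmits, or from a band to a node that listens to it. Sources only transmit and destinations only listen.

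Band $a$ is used $\lfloor\eta_an\rfloor$ times. In each use, a listener $v$ observes the scalar
$$Q^{\beta_a}c_{va}\sum_{w}b_{aw}X_{aw}+Z_{va},$$
where $w$ ranges over the transmitters on $a$, the gains are fixed and nonzero, and $\beta_a>0$. Each relay encodes after receiving its whole block. All inputs have average power at most one, all noises are independent standard Gaussian, and all gains are known everywhere.

Put $\gamma_a=\eta_a\beta_a$. Let $\mathcal S(a)$ index the sources upstream of $a$, and $\mathcal D(a)$ the destinations downstream of $a$. We discard bands for which either set is empty.

The *GDoF region* is the set of limits $d_j=\lim_{Q\to\infty}R_j(Q)/\log Q$ of rate tuples achievable with vanishing error probability. Rational exponents reduce to integer ones on replacing $Q$ by a root of $Q$.

We use three conditions.

- **(U) Unique paths.** There is at most one directed path from any vertex of the OBRC to any other.
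- **(B) Balanced bands.** For every band $a$, all $i,i'\in\mathcal S(a)$ and all $j,j'\in\mathcal D(a)$, we have $\alpha_{ji}-\alpha_{ji'}=\alpha_{j'i}-\alpha_{j'i'}$.
- **(G) Generic direct links.** For each $j$, the entries of $H_{jj}$ are algebraically independent over the field generated by the entries of all cross matrices.

For every choice of cross matrices, (G) holds for almost all direct matrices. The cross matrices may be zero, rank deficient or rational. If all exponents are equal, (B) always holds, so any tree or banyan network of relays is allowed.

### B. IC-OBR Type-I

One relay has a separate band from each $S_i$ and to each $D_j$, with parameters $\gamma_{iR}$ and $\gamma_{Rj}$. Conditions (U) and (B) hold for all exponents. They also hold for several such relays, each linked to some of the terminals, provided each source and each destination share at most one relay.

### C. IC-OBR Type-II

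All sources transmit to one relay on a common band, and the relay transmits to all destinations on a second band. The parameters are $\gamma_{MAC}$ and $\gamma_{BC}$. Condition (U) holds. Condition (B) holds when $\alpha_{ji}$ is a function of $j$ plus a function of $i$.

## III. Analysis of the IC with an OBR Network

### A. Layers and Configurations

Let $\bar\alpha=\max\alpha_{ji}$. For $1\le\ell\le\bar\alpha$, *layer* $(i,\ell)$ is a copy of $\mathbb R^{M_i}$. It represents what $S_i$ sends at amplitude $Q^{1-\ell}$, and its *height* at $D_j$ is $\alpha_{ji}-\ell+1$.

*Slice* $(j,u)$ is the direct sum of the layers of height $u$ at $D_j$. For $x$ in this slice, let $x_i$ be its component from source $i$, which is zero if that source has no such layer. Define
$$L_{ju}x=\Big(x_j,\ \sum_{i\ne j}H_{ji}x_i\Big)\quad(u\ge1),\qquad L_{ju}x=x_j\quad(u\le0).$$
A subspace of the direct sum of all layers is *$j$-graded* if it is the sum of its intersections with the slices $(j,u)$.

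A *configuration* consists of the following.

1. A subspace $U_{i\ell}$ of each layer. Put $U_i=\bigoplus_\ell U_{i\ell}$ and $U(a)=\bigoplus_{i\in\mathcal S(a)}U_i$.
2. A subspace $T_a\subseteq U(a)$ for each band. It must be $j$-graded for every $j\in\mathcal D(a)$, and $T_a\subseteq T_b$ whenever $a$ is upstream of $b$.

Source $i$ signals in $U_i$, and band $a$ carries the signal modulo $T_a$. What the OBRC leaves unresolved at $D_j$ is
$$T^j=\bigoplus_{a\text{ heard by }D_j}T_a\ \oplus\bigoplus_{i:\ \text{no path from }S_i\text{ to }D_j}U_i .$$
The sum is direct by (U). Let $T^j_u$ be its part in slice $(j,u)$.

Let $\mathcal P$ be the set of $d\ge0$ for which there are a random configuration with finite support and numbers $s_j\ge0$ such that
$$d_j\le s_j+\mathbb E\dim U_j\qquad\text{for all }j,\tag{1}$$
$$\sum_{j\in\mathcal S(a)\cap\mathcal D(a)}s_j+\mathbb E\big[\dim U(a)-\dim T_a\big]\le\gamma_a\qquad\text{for all bands }a,\tag{2}$$
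$$\sum_{u\le h}\mathbb E\dim L_{ju}T^j_u\le N_jh\qquad\text{for all }j\text{ and all integers }h\ge0.\tag{3}$$
We require $s_j=0$ if the OBRC has no path from $S_j$ to $D_j$.

Only finitely many lists of dimensions can occur, so $\mathcal P$ is a polytope. It does not depend on the direct matrices.

### B. Outer Bound

**Proposition 1 (Outer bound):** Under (U) and (B), the GDoF region is contained in $\mathcal P$, for all direct and cross matrices.

*Proof:* Appendix A.

### C. Achievable Region

**Proposition 2 (Achievable region):** Under (U), (B) and (G), every point of $\mathcal P$ is achievable.

*Proof:* Appendix B.

### D. The GDoF Region

Together, the two bounds give the main result.

**Proposition 3 (GDoF region):** Under (U), (B) and (G), the GDoF region is $\mathcal P$.

**Remark 1 (Separability):** The variable $s_j$ is the rate of signal relaying. The quotient $U(a)/T_a$ generalizes interference forwarding: the band carries a combination of several users' signals, which different destinations may use differently.

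Taking all $\gamma_a=0$ gives the IC alone, and taking $\bar\alpha=0$ gives the OBRC alone. Separable operation therefore achieves exactly the points obtained with $T_a=U(a)$ for all $a$. For every channel covered by Proposition 3, separability is settled by comparing two polytopes. Variable bandwidth allocation only makes the $\gamma_a$ variables of the same linear program.

The next result explains the two structural conditions. In an index coding instance, one encoder broadcasts at unit rate, and receiver $j$ wants $W_j$ and knows $W_i$ for $i\in\mathcal N_j$, where $j\notin\mathcal N_j$. Index coding is as hard as general network coding [21].

**Proposition 4 (Role of (U) and (B)):** The capacity region of every index coding instance is the GDoF region of

(*i*) a single-antenna system satisfying (B) and (G), and

(*ii*) a single-antenna IC-OBR Type-II satisfying (U) and (G).

*Proof:* Appendix C.

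## IV. Analysis of IC-OBR Type-I

Proposition 3 applies to Type-I in every interference regime. With single antennas the subspaces can be eliminated. We represent an absent cross link by $\alpha_{ji}=0$, so that $H_{ji}\ne0$ whenever $\alpha_{ji}>0$. For an array $\rho=(\rho_{i\ell})$, extended by zero outside $1\le\ell\le\bar\alpha$, put
$$\Psi_j(\rho,h)=\sum_{u\le h}\rho_{j,\alpha_{jj}-u+1}+\sum_{u=1}^h\max_{i\ne j}\rho_{i,\alpha_{ji}-u+1}.$$

**Proposition 5 (Type-I, arbitrary strengths):** With single antennas and (G), the GDoF region consists of the $d\ge0$ for which there are $s_j\ge0$ and $0\le\sigma_{i\ell}\le\rho_{i\ell}\le1$ such that, for all $j$ and $0\le h\le\bar\alpha$,
$$d_j\le s_j+\sum_\ell\rho_{j\ell},\qquad s_j+\sum_\ell(\rho_{j\ell}-\sigma_{j\ell})\le\gamma_{jR},\tag{4}$$
$$\Psi_j(\sigma,h)\le h,\qquad s_j+\Psi_j(\rho,h)\le h+\gamma_{Rj}.\tag{5}$$
Suppose also that all direct links and all present cross links have exponent one, and put $m_j=\min\{\gamma_{jR},\gamma_{Rj}\}$. Then the region is given by $0\le d_j\le1+m_j$ and, for each present cross link from $S_i$ to $D_j$,
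$$d_i+d_j\le1+m_i+m_j+\min\{\gamma_{iR}-m_i,\ \gamma_{Rj}-m_j\}.\tag{6}$$

*Proof:* Appendix D.

**Remark 2:** Here $\rho_{i\ell}$ is the load of a layer, and $\sigma_{i\ell}$ is the part of it that the relay does not learn. The last term of (6) is the excess rate of [1]. It is available to all pairs at once, because the relay forwards the aligned sum of the interferers.

## V. Analysis of IC-OBR Type-II

Take single antennas and all $\alpha_{ji}=1$. Let $\gamma=\min\{\gamma_{MAC},\gamma_{BC}\}$, and let $d_\Sigma(\gamma)$ be the sum DoF.

The *interference graph* joins $i\ne j$ if $H_{ij}\ne0$ or $H_{ji}\ne0$. Let $\nu$ be its fractional matching number. With $H=(H_{ji})$ and $\Xi$ a diagonal matrix of indeterminates, put
$$\mu=\tfrac12\operatorname{ncrank}\big(\Xi H-H^{\mathsf T}\Xi\big).$$
The noncommutative rank is the largest value of $\operatorname{rank}/t$ obtained by substituting $t\times t$ matrices for the indeterminates, over all $t$. The direct gains cancel in this matrix.

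**Proposition 6 (Type-II, separability):** With single antennas, all exponents equal to one, and (G), the following hold.

(*i*) $d_\Sigma(0)=K-\nu$. Moreover $d_\Sigma(\gamma)\le K-\mu+\gamma$, with equality for $\gamma\ge\mu$.

(*ii*) Separable operation gives $K-\nu+\gamma$. If $\mu=\nu$, it is sum-DoF optimal for every $\gamma$. Otherwise $\mu<\nu$, and it is strictly suboptimal for every $\gamma>0$.

(*iii*) If the pattern of present cross links is reciprocal, then $\mu=\nu$ for almost all values of their gains.

*Proof:* Appendix E.

**Remark 3:** Part (*iii*) includes the generic fully connected channel. Each of its restrictions matters.

- *Special gains.* If all cross gains equal one and $K\ge2$, then $\mu=1$ and $\nu=K/2$. One relay DoF raises the sum DoF from $K/2$ to $K$.
- *One-way links.* If $K=3$ and only $H_{21},H_{31},H_{32}$ are present, then $\mu=1$ and $\nu=3/2$ for all their nonzero values.
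- *Several antennas.* Take $K=3$, $M_i=2$, $N_j=3$ and generic matrices. The maps $L_{j1}$ have rank five on $\mathbb R^6$, and their kernels span a three-dimensional space $T$ with $\dim L_{j1}T=2$. Take every $U_i=\mathbb R^2$. On both bands use $T$ with probability $2/3$ and $\mathbb R^6$ otherwise. Then (1)–(3) give sum DoF $6$ at $\gamma=2$. The IC alone has sum DoF $18/5$ [24], so separable operation gives only $28/5$.

## VI. Concluding Remarks

We have determined the GDoF region of the $K$-user MIMO IC with a unique-path network of balanced out-of-band relay bands, for rational exponents and generic direct links. In this class, signal relaying and linear functions of aligned signals suffice.

The results are first order in $\log\mathrm{SNR}$ and do not give a constant gap. Condition (G) cannot simply be removed, as rational gains lose DoF even without a relay [8]. Type-II channels with unbalanced strengths, including the two-user channels of [3] with unequal direct and cross exponents, are not covered. By Proposition 4, a formula for all of them would solve index coding.

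## Appendix

### A. Proof of Proposition 1

Take a sequence of codes indexed by integers $Q\to\infty$, with blocklengths $n=n(Q)$, vanishing error probability, and $R_j/\log Q\to d_j$. Fix a free ultrafilter. Let $\hat H$ and $\hat I$ denote the limits along it of entropy and mutual information divided by $n\log Q$. The chain rule and the Shannon inequalities persist, and terms of order $n$ vanish.

Call side information $A$ *stronger* than $A'$ if $W\to A\to A'$ is a Markov chain.

**A.1. Subspaces from entropies.** Let $x\in\{0,\dots,Q-1\}^{p\times n}$ be a function of $W$. For a linear map $L$ on $\mathbb R^p$, write $[Lx]=\lfloor Lx\rfloor$. Counting values shows that $\hat H([Lx])\le\operatorname{rank}L$, and that $\hat H([Lx]\mid[L'x])=0$ if $\ker L'\subseteq\ker L$. So $[Lx]$ matters only through $V=\ker L$, and we also write it as $x/V$.

**Lemma 1:** Let $\omega$ be uniform on $(0,1)$. To each side information $A$ one can assign a subspace $T_A(\omega)\subseteq\mathbb R^p$, taking finitely many values, with the following properties.

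(*i*) $\mathbb E\dim LT_A\le\hat H([Lx]\mid A)$ for every $L$, with equality when $L$ is the identity.

(*ii*) If $A$ is stronger than $A'$, then $T_A\subseteq T_{A'}$ almost surely.

(*iii*) If $A$ determines the rows of $x$ outside a coordinate subspace $B$, then $T_A\subseteq B$, and $T_A$ is unchanged when those rows are deleted.

*Proof:* Put $g_A(V)=\hat H(x\mid x/V,A)$. For any subspaces $V,V'$, the chain rule gives
$$g_A(V)-g_A(V\cap V')=\hat H(x/V'\mid x/V,A).$$
Hence $g_A$ is increasing, and $0\le g_A(V)\le\dim V$.

If $A$ is stronger than or equal to $A'$, the right side is at most $\hat H(x/V'\mid x/(V+V'),A')$. This equals $g_{A'}(V+V')-g_{A'}(V')$. Put $G_A(V)=g_A(V)-\omega\dim V$. Since dimension is modular,
$$G_A(V)-G_A(V\cap V')\le G_{A'}(V+V')-G_{A'}(V').\tag{7}$$

Let $\phi(\omega)=\sup_VG_A(V)$. This is the maximum of finitely many affine functions of $\omega$, one for each dimension. Exclude the finitely many $\omega$ at which two of them tie. Then there are $k$ and $\delta>0$ such that $G_A(V)>\phi-2\delta$ forces $\dim V=k$.

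Suppose $V$ and $V'$ both have value above $\phi-\delta$. By (7) with $A'=A$, the space $V+V'$ has value above $\phi-2\delta$. All three have dimension $k$, so $V=V'$. Thus $G_A$ has a unique maximizer, which we call $T_A(\omega)$. It is determined by $k$, so it takes finitely many values.

We have $\phi(0)=g_A(\mathbb R^p)$, $\phi(1)=0$ and $\phi'=-\dim T_A$. Integrating gives $\mathbb E\dim T_A=\hat H(x\mid A)$.

For (*ii*), put $V=T_A$ and $V'=T_{A'}$ in (7). The left side is nonnegative, so $T_A+T_{A'}$ maximizes $G_{A'}$. By uniqueness it equals $T_{A'}$.

For (*i*), repeat the construction among the subspaces of $\ker L$. This gives a maximizer $T^0$ with $\mathbb E\dim T^0=g_A(\ker L)$. Putting $V=T^0$, $V'=T_A$ and $A'=A$ in (7) shows that $T^0\subseteq T_A$. Therefore
$$\mathbb E\dim LT_A\le\mathbb E\dim T_A-\mathbb E\dim T^0=g_A(\mathbb R^p)-g_A(\ker L)=\hat H([Lx]\mid A).$$

For (*iii*), note that $g_A(V)=g_A(V\cap B)$. So the maximizer lies in $B$, where $g_A$ involves only the remaining rows. $\square$

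**A.2. The configuration of a code.** Expand each input sequence in base $Q$:
$$X_i=\lfloor X_i\rfloor+\sum_{\ell=1}^{\bar\alpha}Q^{-\ell}x_{i\ell}+O(Q^{-\bar\alpha}).$$
By the power constraint, $\hat H(\lfloor X_i\rfloor)=0$, so we may condition on the integer parts at no cost. Let $x_i$ collect the digits of source $i$, and $x$ those of all sources. Let $x^{j,u}$ and $x^{j,>u}$ be the digits of height $u$, and of height above $u$, at $D_j$.

Let $Y_a$ collect the observations of all listeners of band $a$, and let $O_j$ collect the OBRC observations of $D_j$. Put $A_a=(Y_a,W_{\mathcal S(a)^c})$.

By (U), every path from a vertex upstream of $a$ to a vertex downstream of $a$ passes through $a$. So the observations at any downstream vertex are functions of $A_a$ and of noises independent of $(W,Y_a)$. Consequently:

- $A_a$ is stronger than $A_b$ if $a$ is upstream of $b$.
- $A_a$ is stronger than $O_j$ if $j\in\mathcal D(a)$.

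Also, $W_{-i}=(W_k)_{k\ne i}$ is stronger than $O_j$ if there is no path from $S_i$ to $D_j$.

Apply Lemma 1 to each slice $x^{j,u}$, always including $x^{j,>u}$ in the side information. Use the same $\omega$ throughout.

Adding the side information $W_{-i}$ gives a subspace $U_{i\ell}$ of the layer of source $i$ in the slice. By (*iii*), it does not depend on $j$. By independence of the messages,
$$\mathbb E\dim U_{i\ell}=\hat H(x_{i\ell}\mid x_{i1},\dots,x_{i,\ell-1}).$$
Adding nothing gives a subspace that contains each of these $U_{i\ell}$, by (*ii*). By independence, its expected dimension is the sum of theirs. So it equals their direct sum almost surely.

For $j\in\mathcal D(a)$, adding $A_a$ gives a subspace of each slice. By (*ii*) and (*iii*), it lies in $U(a)$. Let $T_a$ be the direct sum of these subspaces over $u$.

By (B), changing $j\in\mathcal D(a)$ shifts the heights of all layers of the sources in $\mathcal S(a)$ by the same amount. By (*iii*), $T_a$ therefore does not depend on $j$, and it is graded for every such $j$. If $a$ is upstream of $b$, choose $j\in\mathcal D(b)$; then (*ii*) gives $T_a\subseteq T_b$. We have obtained a random configuration.

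Finally, by (*ii*), the subspace obtained by adding $O_j$ contains $T^j_u$. So (*i*) gives
$$\mathbb E\dim L_{ju}T^j_u\le\hat H\big([L_{ju}x^{j,u}]\ \big|\ x^{j,>u},O_j\big).\tag{8}$$

**A.3. Constraints (1) and (2).** Put $s_j=\hat H(W_j\mid x_j)$. Then $d_j=s_j+\hat H(x_j)=s_j+\mathbb E\dim U_j$, which is (1).

Given $x$ and the integer parts, $Y_j$ is a known signal plus a bounded term and noise. Hence $\hat I(W;Y_j\mid x,O_j)=0$. With Fano's inequality, this gives
$$\hat H(W_j\mid x,O_j)=0.\tag{9}$$
If there is no path from $S_j$ to $D_j$, then $s_j=\hat H(W_j\mid x,W_{-j})=0$ by (9).

The listeners of band $a$ see noisy multiples of one scalar. With $\mathcal S=\mathcal S(a)$, it follows that
$$\gamma_a\ge\hat I(W;Y_a\mid W_{\mathcal S^c})=\hat I(x;Y_a\mid W_{\mathcal S^c})+\hat I(W;Y_a\mid x,W_{\mathcal S^c}).$$
Expand the first term by heights at some $j\in\mathcal D(a)$. It equals $\mathbb E[\dim U(a)-\dim T_a]$.

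For $j\in\mathcal S(a)\cap\mathcal D(a)$, (9) gives $\hat H(W_j\mid x,A_a)=0$. By independence of the messages, the second term is at least the sum of $s_j$ over these $j$. This proves (2).

**A.4. Constraint (3).** Fix $j$ and drop it from the superscripts. Put
$$E=\Big(x_j,\ \Big\lfloor\sum_{i\ne j}Q^{\alpha_{ji}}H_{ji}X_i\Big\rfloor\Big).$$
Given $W_j$ and $Y_j$, the interference is known up to unit noise. Fano's inequality thus gives $\hat H(E\mid Y_j,O_j)=0$.

Given $x^{>h}$ and the integer parts, the unknown part of the received signal has magnitude $O(Q^h)$. Therefore
$$\hat H(E\mid x^{>h},O_j)\le\hat I(W;Y_j\mid x^{>h},O_j)\le N_jh .$$

Next, $E$, $x^{>u}$ and the integer parts determine $[L_{ju}x^u]$ up to a bounded number of values per channel use. For $u\le0$ this is immediate. For $u\ge1$, subtract the known terms from the interference and divide by $Q^{u-1}$; the lower layers then contribute $O(1)$. Hence
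$$N_jh\ge\sum_{u\le h}\hat I(E;x^u\mid x^{>u},O_j)\ge\sum_{u\le h}\hat H\big([L_{ju}x^u]\mid x^{>u},O_j\big).$$
Together with (8), this proves (3). $\square$

### B. Proof of Proposition 2

Fix a solution of (1)–(3), in which configuration $\tau$ has probability $\lambda_\tau$. Fix a small $\varepsilon>0$.

Let $F$ be the field of real numbers algebraic over the field generated by the cross entries. It is real closed. The existence of a configuration with prescribed dimensions is a first-order statement over $F$. By Tarski's transfer principle, we may assume that all subspaces are defined over $F$. Condition (G) remains true over $F$.

**B.1. Consequences of (G).** Fix $j$, and put $J(x,y)=H_{jj}x+y$. By (G), $J$ is injective on $F^{M_j+N_j}$.

For a real subspace $V\subseteq\mathbb R^{N_j}$, let $V^\flat=\{v\in F^{M_j+N_j}:Jv\in V\}$. We claim that
$$\dim_FV^\flat\le\dim V\qquad\text{if }V\ne\mathbb R^{N_j}.\tag{10}$$
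It suffices to show that $J$ maps any $t\le N_j$ vectors independent over $F$ to vectors independent over $\mathbb R$.

Change basis so that some of the vectors have independent $x$-parts and the rest have $x=0$. The latter have independent $y$-parts. Some choice of the direct matrix then makes all $t$ images independent. So some $t\times t$ minor is a nonzero polynomial over $F$ in the entries of that matrix. By (G), it does not vanish at $H_{jj}$.

**B.2. Alphabets.** For each $\tau$, choose over $F$ a basis matrix $B_{i\ell}$ of each $U_{i\ell}$. Also choose a matrix $\Phi_a$ with $\dim U(a)-\dim T_a$ rows, whose kernel on $U(a)$ is $T_a$. Let $\Theta$ be the finite set of entries of all the matrices $B_{i\ell}$, $H_{ji}B_{i\ell}$ with $i\ne j$, and $\Phi_aB_{i\ell}$.

Let $\Lambda_D\subset F$ be the additive group generated by the monomials of degree at most $D$ in $\Theta$. It is free, and its rank $r_D$ grows at most polynomially. So we can fix $D$ with $r:=r_{D+1}\le(1+\varepsilon)r_D$. Fix bases of $\Lambda_D$ and $\Lambda_{D+1}$, and an integer $q\ge2$.

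A *symbol* of type $\tau$ is a vector $\xi$ with components $\xi_{i\ell}=B_{i\ell}w_{i\ell}$. Each entry of $w_{i\ell}$ lies in $\Lambda_D$ and has coordinates in $\{0,\dots,q-1\}$. For every symbol, and every difference of two symbols, the entries of the images under $L_{ju}$ and $\Phi_a$ lie in $\Lambda_{D+1}$. Their coordinates are below $Cq/2$ in magnitude, for an integer $C\ge2$ independent of $q$. Put
$$m=\Big\lfloor\frac{(1-2\varepsilon)\log Q}{r\log(Cq)}\Big\rfloor .$$

In each IC use, the sources send $\lfloor\lambda_\tau m\rfloor$ symbols of each type $\tau$. Denote these by $\xi_k$. Each source chooses its own components uniformly and independently. Source $j$ also chooses $\lfloor(1-2\varepsilon)s_j\log Q/\log(Cq)\rfloor$ uniform digits in $\{0,\dots,q-1\}$ for signal relaying.

**B.3. Operation of the OBRC.** Band $a$ delivers, for every $k$, the integer coordinates of $\Phi_a$ applied to the $\mathcal S(a)$-part of $\xi_k$. In separate positions, it delivers the relayed digits of each $j\in\mathcal S(a)\cap\mathcal D(a)$.

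By (U), the set $\mathcal S(b)$ is partitioned by the sources transmitting on $b$ and by the sets $\mathcal S(a)$, where $a$ ranges over the bands heard by relays transmitting on $b$. The value required on $b$ is the sum of the contributions of these parts. Since $T_a\subseteq T_b$, the contribution of $\mathcal S(a)$ is a function of what band $a$ delivered. So every transmitter can form its contribution.

Each transmitter packs $\lfloor(1-\varepsilon)\beta_a\log Q/\log(Cq)\rfloor$ such integers into one number, as signed digits in base $Cq$. It scales this number to meet the power constraint and to equalize the gains $b_{aw}$. The band adds the numbers without carries. The possible sums are spaced at least a constant times $Q^{\varepsilon\beta_a}$ apart at every listener.

By (2), at most $(1-2\varepsilon)\gamma_a\log Q/\log(Cq)$ integers are needed per IC use. They all fit over a sufficiently long fixed block, and the error probability tends to zero as $Q\to\infty$. Destination $j$ thus learns its relayed digits, and learns each $\xi_k$ modulo $T^j$.

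**B.4. Operation of the IC.** Draw independent standard Gaussian numbers $g_k$, known to all terminals, and send
$$X_i=m^{-2}\sum_kg_k\sum_\ell Q^{1-\ell}\xi_{k,i\ell}.$$
With probability tending to one, $\sum_k|g_k|\le m^{3/2}$. In that case, for large $Q$, the power constraint holds and the layers of height at most zero contribute a bounded term at each destination.

Fix $j$, and consider two symbol sequences that agree modulo $T^j$. Let $\Delta_{ku}\in T^j_u$ be the parts of their differences, with $T^j$ taken from the type of symbol $k$. The received signals at positive heights differ by $m^{-2}\sum_kg_kz_k(Q)$, where
$$z_k(Q)=\sum_{u\ge1}Q^u\,JL_{ju}\Delta_{ku}.$$
Regard $z_k$ as a vector polynomial. It lies in a finite set that does not depend on $Q$.

*Claim:* With probability tending to one, $|\sum_kg_kz_k(Q)|\ge Q^\varepsilon$ for all such sequences $(z_k)$ that are not identically zero.

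Group the sequences by their set $\mathcal Z$ of nonzero values. The number of groups does not depend on $Q$, so it suffices to treat one group.

Let $\mathcal M$ be the real span of the Laurent polynomials $Q^{-t}z$, with $z\in\mathcal Z$ and $t\ge0$. Let $V_u$ be the space of degree-$u$ coefficients of the elements of $\mathcal M$ of degree at most $u$. Then $V_1\supseteq V_2\supseteq\cdots$. Put $w=\sum_{u\ge1}\dim V_u$ and $p=\dim V_1$, so that $1\le p\le w$.

*Probability for one sequence.* Choose $y_1,\dots,y_p\in\mathcal M$ of positive degree whose leading coefficients form a basis adapted to the chain $(V_u)$, with degrees summing to $w$. For large $Q$, the $p$-dimensional volume they span is at least $cQ^w$, for some $c>0$.

Each $y_t$ is a combination of elements of $\mathcal Z$ with coefficients bounded in $Q$. Hence, for some $c'>0$,
$$\sum_kz_kz_k^{\mathsf T}\succeq c'\sum_ty_ty_t^{\mathsf T}.$$
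So $\sum_kg_kz_k$ is distributed as $\sqrt{c'}\sum_tg_t'y_t$ plus an independent Gaussian vector, where the $g'_t$ are independent standard Gaussians. The first term has density $O(Q^{-w})$ on its span. Therefore
$$\Pr\Big\{\Big|\sum_kg_kz_k\Big|<Q^\varepsilon\Big\}=O(Q^{\varepsilon p-w}).\tag{11}$$

*Number of sequences.* Choose the coefficients of $z_k\in\mathcal M$ from the top degree down. Given the higher coefficients, the one of degree $u$ lies in a fixed coset of $V_u$. So $L_{ju}\Delta_{ku}$ lies in a fixed coset of $L_{ju}T^j_u\cap V_u^\flat$. Let $e_{ku}$ be the dimension of this space over $F$. An element of the coset is determined by $e_{ku}$ of its entries, which leaves at most $(Cq)^{re_{ku}}$ choices.

Let $h\ge0$ be the number of $u\ge1$ with $V_u=\mathbb R^{N_j}$. By (3), $\sum_{u=1}^h\sum_ke_{ku}\le mN_jh$. For $u>h$, (10) gives $\sum_ke_{ku}\le m\dim V_u$. The group thus contains at most
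$$(Cq)^{rmw}\le Q^{(1-2\varepsilon)w}$$
sequences. With (11), the union bound gives probability $O(Q^{-\varepsilon w})$. This proves the claim.

**B.5. Decoding.** Fix numbers $g_k$ for which the power bound holds and the claim holds for every $j$. Destination $j$ chooses, among the symbol sequences consistent with its OBRC observations, one whose signal at positive heights is nearest to $Y_j$.

Since $m^{-2}Q^\varepsilon\to\infty$, the chosen and true sequences have all $z_k=0$ with probability tending to one. Injectivity of $J$ then shows that the components of source $j$ at positive heights are correct. Those at the other heights are correct by (3) with $h=0$.

Now treat each block as one use of a memoryless $K$-user channel with independent uniform inputs. By Fano's inequality and single-user random coding, user $j$ achieves GDoF at least
$$\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac{\log q}{\log(Cq)}\,\big(s_j+\mathbb E\dim U_j\big).$$
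Let $q\to\infty$ and then $\varepsilon\to0$. A diagonal choice of parameters as $Q\to\infty$ completes the proof. $\square$

### C. Proof of Proposition 4

Start with a Type-II relay with $\beta_a=1$, $\eta_{MAC}=K$ and $\eta_{BC}=1$. Let all $\alpha_{jj}=0$, with transcendental direct gains.

For (*i*), let all cross gains and exponents be zero. Add a band with $\gamma_a=1$ from $S_i$ to $D_j$ for each $i\in\mathcal N_j$.

For (*ii*), put $H_{ji}=1$ and $\alpha_{ji}=i$ for $i\in\mathcal N_j$. Set the other cross gains and exponents to zero.

Every index coding rate is at most one. So the relay can learn all messages by time division and broadcast an index code. In (*i*), the added bands supply the side information. In (*ii*), each source sends its message on the IC with a PAM constellation of about $Q^{1-\varepsilon}$ points. These signals reach $D_j$ at distinct heights and can be decoded successively.

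Conversely, let $M=\lfloor QX_R\rfloor$ be the quantized relay codeword, so that $\hat H(M)\le1$. Given $M$ and $W_{\mathcal N_j}$, the observations of $D_j$ carry $O(n)$ bits about $W$. By Fano's inequality, $\hat H(W_j\mid M,W_{\mathcal N_j})=0$.

An index encoder can simulate $M$ from $W$. Over many independent repetitions, it sends $M$ at its entropy rate, together with a Slepian–Wolf hash of each $W_j$. This costs at most $(1+o(1))n\log Q$ bits per repetition. Hence $d$ lies in the index coding capacity region. $\square$

### D. Proof of Proposition 5

*Necessity.* Given a solution of (1)–(3), put $\rho_{i\ell}=\mathbb E\dim U_{i\ell}$. Let $\sigma_{i\ell}$ be the expected dimension of the part in layer $(i,\ell)$ of the subspace for the band from $S_i$ to the relay. Then (4) holds.

Let $T$ be the direct sum of these $K$ subspaces, and $U=\bigoplus_iU_i$. Then $T\subseteq T^j\subseteq U$. Write $T_u$ and $U_u$ for their parts in slice $(j,u)$. The expectation of a maximum is at least the maximum of the expectations, so
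$$\sum_{u\le h}\mathbb E\dim L_{ju}T_u\ge\Psi_j(\sigma,h),\qquad\sum_{u\le h}\mathbb E\dim L_{ju}U_u\ge\Psi_j(\rho,h).\tag{12}$$
Also, $\dim L_{ju}U_u-\dim L_{ju}T^j_u\le\dim U_u-\dim T^j_u$. Now (2) and (3) give (5).

*Sufficiency.* Draw one uniform $\omega\in(0,1)$. Include layer $(i,\ell)$ in $U$ if $\omega<\rho_{i\ell}$, and in $T$ if $\omega<\sigma_{i\ell}$. Then (12) holds with equality.

At each height, take $T^j_u=U_u\cap L_{ju}^{-1}(L_{ju}T_u)$ with some probability, independently of $\omega$, and $T^j_u=U_u$ otherwise. The expected codimension equals the reduction in $\mathbb E\dim L_{ju}T_u^j$.

Spend the budget $\gamma_{Rj}-s_j$, which is nonnegative by (5), on these reductions from the lowest height upward. The left side of (3) becomes
$$\max\{\Psi_j(\sigma,h),\ \Psi_j(\rho,h)-\gamma_{Rj}+s_j\},$$
which is at most $h$ by (5).

*Equal strengths.* There is now one layer. From (4) and (5) we get $s_j\le m_j$ and $d_j\le1+m_j$. For each present link from $S_i$ to $D_j$, we also get
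$$d_i+d_j\le1+\min\{\gamma_{iR}+\gamma_{jR},\ \gamma_{Rj}+m_i\}.$$
This equals (6), because for each user at least one of $\gamma_{jR}-m_j$ and $\gamma_{Rj}-m_j$ is zero.

Conversely, take $s_j=m_j$, $\rho_j=(d_j-m_j)^+$ and $\sigma_j=(\rho_j-\gamma_{jR}+m_j)^+$. Then (6) and $d_j\le1+m_j$ imply (4) and (5). $\square$

### E. Proof of Proposition 6

Since $T_{MAC}\subseteq T_{BC}$, we may replace both by $T=T_{BC}$. The two band constraints become
$$\sum_js_j+\mathbb E[\dim U-\dim T]\le\gamma,\tag{13}$$
where $U=\bigoplus_iU_i$. Write $L_j=L_{j1}$.

At $\gamma=0$ we have $T=U$. As in Appendix D, the region is then given by $0\le d_j\le1$ and $d_i+d_j\le1$ on the edges of the interference graph. Linear programming duality gives $d_\Sigma(0)=K-\nu$.

Let $H_j$ be row $j$ of $H$ with its diagonal entry set to zero. For each $j$ with $H_j\ne0$, let $\Pi_j$ be the plane spanned by $e_j$ and $H_j$. For other $j$, constraint (3) is automatic. With $V=T^\perp$, we have $\dim L_jT=2-\dim(V\cap\Pi_j)$. So (3) reads
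$$\mathbb E\dim(V\cap\Pi_j)\ge1.\tag{14}$$

We use the following result of Chang, Llewellyn and Vande Vate [23] and Oki and Soma [22, Theorems 2.3 and 3.1]. Three numbers are equal:

- half the noncommutative rank of $\sum_j\Xi_{jj}\,e_j\wedge H_j=\Xi H-H^{\mathsf T}\Xi$, that is, $\mu$;
- the maximum of $\sum_jy_j$ over $y\ge0$ satisfying $\sum_jy_j\dim(V\cap\Pi_j)\le\dim V$ for all subspaces $V$;
- the minimum of $\frac12(\dim V_1+\dim V_2)$ over $V_1\subseteq V_2$ satisfying $\dim(V_1\cap\Pi_j)+\dim(V_2\cap\Pi_j)\ge2$ for all $j$.

Averaging (14) with the optimal $y$ gives $\mathbb E\dim T\le K-\mu$. With (1) and (13), this yields $d_\Sigma(\gamma)\le K-\mu+\gamma$.

For $\gamma\ge\mu$, take $U=\mathbb R^K$, and let $T$ be $V_1^\perp$ or $V_2^\perp$ with equal probability. Put $s_1=\gamma-\mu$ and the other $s_j=0$. This attains the bound and proves (*i*).

For (*ii*), the function $d_\Sigma(\gamma)-\gamma$ is concave, being obtained from a linear program. It equals $K-\nu$ at zero, never exceeds $K-\mu$, and equals $K-\mu$ for $\gamma\ge\mu$. So $\mu\le\nu$. If $\mu=\nu$, the function is constant. If $\mu<\nu$, it exceeds $K-\nu$ at every $\gamma>0$.

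For (*iii*), some maximum fractional matching is supported on vertex-disjoint edges and odd cycles. By reciprocity, we can keep one link on each such edge and a directed cycle of links on each such cycle. Set their gains to one and all other cross gains to zero.

Then $\Xi H-H^{\mathsf T}\Xi$ is the Tutte matrix of this subgraph, whose noncommutative rank is $2\nu$ [22, Corollary 3.4]. This rank is witnessed by a nonzero minor after some matrix substitution. The minor is a polynomial in the gains of the present links, so it is nonzero almost everywhere. Thus $\mu\ge\nu$ for almost all gains. $\square$
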